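# Maximal normal cone operators and singular sets of quasimonotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in every Banach space, the maximal cyclically quasimonotone operators are the normal cone operators of maximal chains of closed convex sets, and that they are maximal quasimonotone. The latter fact, a quasiconvex counterpart of Rockafellar's maximality theorem, was known in finite dimension. We then study the singular set of an arbitrary quasimonotone operator, formed by the interior points of the effective domain near which the values have no common bounded base. It is always the trace of a closed convex set, and maximal operators are cone upper semicontinuous at all other interior points. It is nowhere dense if the space is separable or the operator is pseudomonotone. On the other hand, it can be the whole space in any nonseparable space whose density character is not a cardinal of countable cofinality below the continuum.

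**Mathematics Subject Classification (2020):** 47H05, 47H04, 26B25, 46B26.

**Keywords:** Maximal quasimonotone operator, normal cone operator, quasiconvex function, cone upper semicontinuity, single-directionality, Asplund space.

## 1. Introduction

Three theorems account for much of the usefulness of monotone operators in Banach spaces. First, the maximal cyclically monotone operators are the subdifferentials of proper lower semicontinuous convex functions, and they are maximal monotone ([17]). Second, a monotone operator is locally bounded in the interior of its domain ([16]), so that a maximal one is $s\times w^*$ upper semicontinuous there. Third, in an Asplund space it is generically single-valued and norm continuous in the same set ([12]).

Counterparts have long been sought for generalized monotone operators, for which only the directions of the values matter. Hadjisavvas [10] obtained upper semicontinuity and generic single-valuedness, up to equivalence, for pseudomonotone operators satisfying additional assumptions. Maximal quasimonotonicity was studied by Aussel and Eberhard [2], who also proved dense single-directionality results, and by Bueno and Cotrina [6]. Bianchi, Hadjisavvas and Pini [4] proposed to require maximality only in the interior of the effective domain. They showed that this forces cone upper semicontinuity there when the space is $\mathbb R^n$. They also computed the quasimonotone polar of the adjusted normal cone operator of a lower semicontinuous quasiconvex function whose sublevel sets above the infimum have interior points.

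Recently, De Pascale and Pegon [7] proved that every cyclically quasimonotone operator on a separable Banach space is contained in the normal cone operator of a quasiconvex function. In finite dimension they also described the maximal cyclically quasimonotone operators and proved them to be maximal quasimonotone.

In this paper we examine what becomes of the three theorems in infinite dimension, with no continuity assumption on the operators and no interiority assumption on the sublevel sets.

The first theorem holds in every Banach space, once functions are replaced by chains of closed convex sets (Theorem 3.3). Real-valued functions suffice exactly when the space is separable (Theorem 3.4).

The second theorem holds outside a singular set, which is always the intersection of a closed convex set with the interior of the effective domain (Theorem 4.4). If the space is separable or the operator is pseudomonotone, the convex set can be taken nowhere dense (Theorem 4.7). Every nowhere dense closed convex set occurs, and the continuity result of [4] for $\mathbb R^n$ fails in every infinite dimensional separable space (Example 4.8).

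The third theorem, read for directions, holds for pseudomonotone operators exactly in Asplund spaces. For quasimonotone operators, generic single-directionality characterizes the separable spaces, and generic norm continuity characterizes the spaces with separable dual (Corollary 5.4). These last two characterizations exclude the density characters of countable cofinality strictly between $\aleph_0$ and $2^{\aleph_0}$. There are no such cardinals if $2^{\aleph_0}<\aleph_\omega$, and no restriction is needed if the properties are required of all closed subspaces.

Section 2 fixes the notation. Section 3 deals with maximality, Section 4 with the singular set, and Section 5 with single-directionality and the role of separability.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and $\overline B(A,r)=\{x:\operatorname{dist}(x,A)\le r\}$. The polar cone of $A\subseteq X$ is
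$$A^\circ=\{x^*\in X^*:\langle x^*,a\rangle\le0\ \ \forall a\in A\},$$
so that $\emptyset^\circ=X^*$. For a convex set $C$ and $x\in C$ we put $N_C(x)=(C-x)^\circ$.

The *effective domain* $\operatorname{edom}(T)$ of $T:X\rightrightarrows X^*$ is the set of points $x$ such that $T(x)$ has a nonzero element. We set $\mathbb R_+T(x)=\{tx^*:t\ge0,\ x^*\in T(x)\}$. Two pairs $(x,x^*)$ and $(y,y^*)$ are *quasimonotonically related* if
$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0 .$$
The graph of the *quasimonotone polar* $T^\nu$ consists of the pairs related to every pair of $\operatorname{Gr}(T)$ (see [6]). Thus $x^*\in T^\nu(x)$ if and only if
$$(z,z^*)\in\operatorname{Gr}(T),\ \ \langle z^*,x-z\rangle>0\quad\Longrightarrow\quad\langle x^*,x-z\rangle\ge0. \tag{2.1}$$
In particular, $T^\nu(x)$ is a $w^*$-closed convex cone. The operator $T$ is called

(i) *quasimonotone* if $T\subseteq T^\nu$, and *maximal quasimonotone* if $T=T^\nu$, that is, if it is quasimonotone and has no proper quasimonotone extension;

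(ii) *interiorly maximal* if it is quasimonotone and $\mathbb R_+T=T^\nu$ on $\operatorname{int}\operatorname{edom}(T)\ne\emptyset$ (this is the notion of maximality of [4]);

(iii) *pseudomonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle>0$, for all $(x,x^*),(y,y^*)\in\operatorname{Gr}(T)$;

(iv) *cyclically quasimonotone* if there are no $x_0,\dots,x_k=x_0$ ($k\ge1$) and $x_i^*\in T(x_i)$ with $\langle x_i^*,x_{i+1}-x_i\rangle>0$ for all $i<k$, and *maximal cyclically quasimonotone* if, in addition, no proper extension has this property;

(v) *cone upper semicontinuous* (cone usc) at $x\in\operatorname{edom}(T)$ if, whenever $K$ is a $w^*$-open cone with $T(x)\subseteq K\cup\{0\}$, we have $T(y)\subseteq K\cup\{0\}$ for all $y$ near $x$. An open cone is only required to be stable under multiplication by positive scalars.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, quasiconvex and lower semicontinuous (lsc). For $x\in\operatorname{dom}f$ put $S_f(x)=\{f\le f(x)\}$ and $S_f^<(x)=\{f<f(x)\}$. The *adjusted sublevel set* of [3] is $S^a_f(x)=S_f(x)$ if $x\in\operatorname{argmin}f$, and otherwise
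$$S_f^a(x)=S_f(x)\cap\overline B(S_f^<(x),\rho_x),\qquad \rho_x=\operatorname{dist}(x,S_f^<(x)).$$
The *normal cone operator* and the *adjusted normal cone operator* are $N_f(x)=N_{S_f(x)}(x)$ and $N_f^a(x)=N_{S^a_f(x)}(x)$. Both are empty outside $\operatorname{dom}f$. Following [7], a real-valued $f$ is *essentially non-satiated* if each of its local minimizers is a strict global minimizer.

By a *chain* we mean a family $\mathcal C$ of nonempty closed convex subsets of $X$ that is totally ordered by inclusion. We set
$$N_{\mathcal C}(x)=\bigcup\{N_C(x):x\in C\in\mathcal C\},\qquad \mathcal C^<(x)=\bigcup\{C\in\mathcal C:x\notin C\}.$$
The operator $N_{\mathcal C}$ is cyclically quasimonotone ([7, Prop. 2.5]). Indeed, a cycle as in (iv) with $x_i^*\in N_{C_i}(x_i)$ would give $C_0\subsetneq C_1\subsetneq\dots\subsetneq C_0$.

Every chain is contained in a maximal one. A maximal chain $\mathcal C$ contains each nonempty closed convex set that is comparable with all its members. Hence it contains $X$, the closure of the union of any nonempty subfamily, and the intersection $\mathcal C(x)$ of all members containing a given $x$. In this case $N_{\mathcal C}(x)=N_{\mathcal C(x)}(x)$.

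We will use the Brøndsted–Rockafellar theorem for indicator functions.

**Theorem 2.1** ([5])**.** *Let $C$ be closed and convex, $y\in C$ and $\varepsilon,r>0$. If $u^*\in X^*$ satisfies $\langle u^*,c-y\rangle\le\varepsilon$ for all $c\in C$, then there are $z\in C$ and $z^*\in N_C(z)$ with $\|z-y\|\le r$ and $\|z^*-u^*\|\le\varepsilon/r$.*

## 3. Maximal quasimonotonicity of normal cone operators

A convex set with empty interior may have no nonzero normal at a given point. The following lemma finds one where it is needed. It is a version, for indicator functions, of the mean value arguments familiar in quasiconvex analysis (see [1]).

**Lemma 3.1.** *Let $C$ be closed and convex, $x\notin C$, $y\in C$ and $\langle x^*,y-x\rangle>0$. Then there are $z\in C$ and $z^*\in N_C(z)$ such that*
$$\langle x^*,z-x\rangle>0\quad\text{and}\quad\langle z^*,x-z\rangle>0 .$$

*Proof.* We may replace $y$ by the point of $C\cap[x,y]$ closest to $x$. Fix $r>0$ such that $\langle x^*,z-x\rangle>0$ for all $z\in\overline B(y,r)$. For $\varepsilon\in(0,1)$ the point $y+\varepsilon(x-y)$ is not in $C$, so some $u^*\in X^*$ satisfies
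$$0\le\sup_{c\in C}\langle u^*,c-y\rangle<\varepsilon\langle u^*,x-y\rangle .$$
Normalize $u^*$ by $\langle u^*,x-y\rangle=1$, and take $z,z^*$ from Theorem 2.1. The first required inequality holds by the choice of $r$. Moreover,
$$\langle z^*,x-z\rangle\ge\langle u^*,x-y\rangle-\langle u^*,z-y\rangle-\frac\varepsilon r\|x-z\|\ge1-\varepsilon-\frac\varepsilon r(\|x-y\|+r),$$
which is positive if $\varepsilon$ is small. □

This determines the polar of the normal cone operator of any chain.

**Proposition 3.2.** *For every chain $\mathcal C$ and every $x\in X$,*
$$(N_{\mathcal C})^\nu(x)=(\mathcal C^<(x)-x)^\circ .$$

*Proof.* If $x^*$ is not in the right-hand side, there are $C\in\mathcal C$ and $y\in C$ with $x\notin C$ and $\langle x^*,y-x\rangle>0$. Lemma 3.1 gives a pair of $\operatorname{Gr}(N_{\mathcal C})$ that is not related to $(x,x^*)$.

Conversely, let $x^*$ belong to the right-hand side. If $C\in\mathcal C$, $z^*\in N_C(z)$ and $\langle z^*,x-z\rangle>0$, then $x\notin C$. Hence $z\in\mathcal C^<(x)$ and $\langle x^*,x-z\rangle\ge0$, as required by (2.1). □

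We can now prove the maximality theorem.

**Theorem 3.3.** *Let $X$ be any Banach space. For $T:X\rightrightarrows X^*$ the following are equivalent:*

(a) *$T$ is maximal cyclically quasimonotone;*

(b) *$T=N_{\mathcal C}$ for a maximal chain $\mathcal C$;*

(c) *$T$ is cyclically quasimonotone and maximal quasimonotone.*

*Proof.* (a)⇒(b). Every cyclically quasimonotone $T$ is contained in some $N_{\mathcal C}$. This is [7, Th. 2.11], and we recall the argument. Write $x\to y$ if $\langle x^*,y-x\rangle>0$ for some $x^*\in T(x)$. This relation has no cycles, so Szpilrajn's theorem extends it to a strict total order $\prec$ on $X$. The sets $C_x=\overline{\operatorname{conv}}\{y:y\preceq x\}$ form a chain, and $T(x)\subseteq N_{C_x}(x)$.

Let $\mathcal C$ be a maximal chain containing these sets. Then $T\subseteq N_{\mathcal C}$, and (a) gives equality.

(b)⇒(c). We have to show that $(N_{\mathcal C})^\nu(x)\subseteq N_{\mathcal C}(x)$ for every $x$. Let $D$ be the closure of $\mathcal C^<(x)$. Then $D\subseteq\mathcal C(x)$, and each member of $\mathcal C$ is contained in $D$ or contains $\mathcal C(x)$. By maximality, every nonempty closed convex set $E$ with $D\subseteq E\subseteq\mathcal C(x)$ belongs to $\mathcal C$. If moreover $x\notin E$, it follows that $E=D$.

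Suppose that $D=\emptyset$. Applying the last observation to singletons, we get $\mathcal C(x)=\{x\}$. Thus $N_{\mathcal C}(x)=X^*$, and there is nothing to prove.

Suppose that $D\ne\emptyset$. We claim that $x\in D$. Otherwise there are $a^*\in X^*$ and $t\in\mathbb R$ with $\sup_Da^*<t<\langle a^*,x\rangle$. The set $E=\mathcal C(x)\cap\{a^*\le t\}$ must then coincide with $D$. However, a segment joining $D$ to $x$ contains a point where $a^*=t$, and this point lies in $E\setminus D$. The claim follows. Hence $x\in D\in\mathcal C$, and Proposition 3.2 yields
$$(N_{\mathcal C})^\nu(x)=N_D(x)\subseteq N_{\mathcal C}(x).$$

(c)⇒(a). A cyclically quasimonotone extension of $T$ is quasimonotone, so it equals $T$. □

The next result removes the assumption of finite dimension from parts 2 and 4 of [7, Th. A].

**Theorem 3.4.** (i) *Let $f:X\to\mathbb R$ be lsc and quasiconvex. Then $N_f$ is maximal quasimonotone if and only if $f$ is essentially non-satiated.*

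(ii) *The space $X$ is separable if and only if every maximal cyclically quasimonotone operator on $X$ equals $N_f$ for some lsc, quasiconvex, essentially non-satiated $f:X\to\mathbb R$.*

*Proof.* (i) Proposition 3.2, applied to the chain of the sets $S_f(x)$, gives
$$(N_f)^\nu(x)=(S_f^<(x)-x)^\circ. \tag{3.1}$$
If $f$ is essentially non-satiated, then for every $x$ either $S_f(x)=\{x\}$ or $S_f(x)=\overline{S_f^<(x)}$. In both cases $(N_f)^\nu(x)=N_f(x)$.

Conversely, let $N_f$ be maximal and let $x$ be a local minimizer. Suppose there is $y\in S_f^<(x)$. For small $t>0$ the point $x'=x+t(y-x)$ lies outside $\overline{S_f^<(x)}$, and $f(x')=f(x)$. Strict separation and (3.1) give $x^*\in(N_f)^\nu(x')$ with $\langle x^*,y-x'\rangle<0$. Then $\langle x^*,x-x'\rangle>0$, so $x^*\notin N_f(x')$, a contradiction. Therefore $S_f^<(x)=\emptyset$. Now (3.1) gives $N_f(x)=X^*$, which means that $S_f(x)=\{x\}$.

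(ii) Let $\{q_k\}_{k\ge1}$ be dense in $X$, and let $\mathcal C$ be a maximal chain. The function
$$\varphi(C)=\sum_k2^{-k}\exp(-\operatorname{dist}(q_k,C))$$
is strictly increasing on $\mathcal C$. Put $f(x)=\varphi(\mathcal C(x))$. Then $S_f(x)=\mathcal C(x)$, so $N_f=N_{\mathcal C}$.

The set $\{f\le\lambda\}$ is the union of the members $C$ with $\varphi(C)\le\lambda$. If it is nonempty, its closure $D$ belongs to $\mathcal C$, and $\operatorname{dist}(q_k,D)$ is the infimum of $\operatorname{dist}(q_k,C)$ over these members. Since they are nested, $\varphi(D)\le\lambda$, whence $\{f\le\lambda\}=D$. Thus $f$ is lsc and quasiconvex. It is essentially non-satiated by (i) and Theorem 3.3.

If $X$ is not separable, choose $x_\alpha$, $\alpha<\omega_1$, with $x_\alpha\notin X_\alpha:=\overline{\operatorname{span}}\{x_\beta:\beta<\alpha\}$. Let $\mathcal C$ be a maximal chain containing all $X_\alpha$. For $\alpha<\beta$ there is $x^*\in X_{\alpha+1}^\perp\subseteq N_{\mathcal C}(x_\alpha)$ with $\langle x^*,x_\beta-x_\alpha\rangle>0$. If $N_{\mathcal C}=N_f$, then $\alpha\mapsto f(x_\alpha)$ is a strictly increasing map of $\omega_1$ into $\mathbb R$, which is impossible. □

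An operator without a potential on a nonseparable Hilbert space was already given in [7, Prop. 2.13]. As a further consequence of Proposition 3.2, the solidity assumption of [4, Th. 4.4] can be dropped.

**Corollary 3.5.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and quasiconvex. Then $(N_f^a)^\nu=N_f^a$ on $\operatorname{dom}f\setminus\operatorname{argmin}f$, and $(N_f^a)^\nu(x)=X^*$ for $x\in\operatorname{argmin}f$. In particular, $N^a_f$ is maximal quasimonotone if $f$ is real-valued and has at most one minimizer.*

*Proof.* The sets $S_f^a(x)$ are ordered first by $f(x)$ and then by $\rho_x$. They form a chain $\mathcal C$ in which $S_f^a(x)$ is the smallest member containing $x$, so $N_{\mathcal C}=N_f^a$. If $x$ is a minimizer, then $\mathcal C^<(x)=\emptyset$.

Otherwise $S_f^<(x)\subseteq\mathcal C^<(x)\subseteq S_f^a(x)$, and it suffices to see that $\mathcal C^<(x)$ is dense in $S_f^a(x)$. This is clear if $\rho_x=0$. If $\rho_x>0$, take $y\in S_f^a(x)$, $y_0\in S_f^<(x)$ and $t\in(0,1)$. The point $y_t=(1-t)y+ty_0$ lies in $S_f(x)$, at distance at most $(1-t)\rho_x$ from $S_f^<(x)$. Hence $x\notin S_f^a(y_t)$, so $y_t\in\mathcal C^<(x)$. Now let $t\to0$. □

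**Remark 3.6.** In finite dimension, the values of a maximal cyclically quasimonotone operator are never proper subspaces ([7, Sect. 3.2]). This fails in $\ell^2$. If a maximal chain $\mathcal C$ contains $\operatorname{span}\{e_1,\dots,e_n\}$ for all $n$, then Proposition 3.2 gives $N_{\mathcal C}(x)=\{0\}$ for every $x$ with infinite support.

## 4. The singular set and cone upper semicontinuity

We now turn to operators that need not be cyclically quasimonotone. From here on, $\Omega=\operatorname{int}\operatorname{edom}(T)$. Since the values of a quasimonotone operator can be rescaled at will, local boundedness has to be expressed through a normalization.

**Definition 4.1.** An operator $T$ is *locally based* at $x$ if there are an open neighborhood $U$ of $x$ and $v\in X$ such that
$$\langle y^*,v\rangle\ge\|y^*\|\qquad\forall y\in U,\ y^*\in T(y). \tag{4.1}$$
The points of $\Omega$ at which $T$ is locally based are called *regular*. They form an open set $R$, and $\Sigma=\Omega\setminus R$ is the *singular set* of $T$.

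Condition (4.1) says that the hyperplane $\langle\cdot,v\rangle=1$ meets every ray generated by $T(U)$, and does so inside the unit ball.

For example, let $D$ be a member of a chain $\mathcal C$ with $\overline B(b,r)\subseteq D$, $r>0$. If $y\notin D$ and $y^*\in N_{\mathcal C}(y)$, then $\langle y^*,y-b\rangle\ge r\|y^*\|$. Taking $v=2(x-b)/r$ near a point $x\notin D$, we see that
$$N_{\mathcal C}\text{ is locally based outside any member of }\mathcal C\text{ with nonempty interior.} \tag{4.2}$$

The first lemma spreads (4.1) from a dense set to the whole polar.

**Lemma 4.2.** *Let $U$ be open and $v\in X$. Suppose that, for $z$ in a dense subset of $U$, there is $z^*\in T(z)\setminus\{0\}$ with $\langle z^*,v\rangle\ge\|z^*\|$. Then $T^\nu$ satisfies (4.1).*

*Proof.* Let $y\in U$ and $y^*\in T^\nu(y)$. Fix $t>0$ with $B(y-tv,t)\subseteq U$. For a dense set of $e\in B(0,1)$, the point $z=y-t(v+e)$ carries a functional $z^*$ as in the statement, and
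$$\langle z^*,y-z\rangle\ge t(1-\|e\|)\|z^*\|>0 .$$
By (2.1), $\langle y^*,v+e\rangle\ge0$. Take the infimum over these $e$. □

The second lemma shows that regularity at one point spreads to a whole open half-space.

**Lemma 4.3.** *Let $T$ be quasimonotone, $x\in R$ and $x^*\in T^\nu(x)$. If $y\in X$ and $\langle x^*,y-x\rangle>0$, then $T^\nu$ is locally based at $y$, and $\langle y^*,y-x\rangle\ge0$ for all $y^*\in T^\nu(y)$.*

*Proof.* Take $U\subseteq\Omega$ and $v$ as in Definition 4.1 for the point $x$. Put $w=y-x$, and choose $\varepsilon>0$ such that $\langle x^*,w-\varepsilon(v+e)\rangle>0$ whenever $\|e\|\le1/2$. For all small $\delta\in(0,1)$, the points
$$z=x+\delta\big(w-\varepsilon(v+e)\big),\qquad\|e\|\le1/2,$$
lie in $U$. They fill the ball $\overline B(z_\delta,\delta\varepsilon/2)$, where $z_\delta=x+\delta(w-\varepsilon v)$.

For such a point $z$ choose $z^*\in T(z)\setminus\{0\}$. Since $\langle x^*,z-x\rangle>0$, we have $\langle z^*,z-x\rangle\ge0$. The identity
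$$y-z=(\delta^{-1}-1)(z-x)+\varepsilon(v+e)$$
then gives $\langle z^*,y-z\rangle\ge\frac\varepsilon2\|z^*\|$.

Now let $\|y'-y\|<\delta\varepsilon/4$ and $y^*\in T^\nu(y')$. Then $\langle z^*,y'-z\rangle>0$, so $\langle y^*,y'-z\rangle\ge0$ by (2.1). This holds for every $z\in\overline B(z_\delta,\delta\varepsilon/2)$. Hence $\langle y^*,y'-z_\delta\rangle\ge\frac{\delta\varepsilon}2\|y^*\|$, and therefore
$$\langle y^*,y-z_\delta\rangle\ge\frac{\delta\varepsilon}4\|y^*\| .$$
This proves the first assertion. For the second, take $y'=y$ and let $\delta\to0$. □

Note that $\Omega$ is not assumed to be convex, or even connected, in the following structure theorem.

**Theorem 4.4.** *Let $T$ be a quasimonotone operator on a Banach space.*

(i) *We have $\Sigma=\Omega\cap M$, where $M$ is the closed convex set*
$$M=\{y\in X:\langle x^*,y-x\rangle\le0\ \ \forall x\in R,\ x^*\in T^\nu(x)\}.$$

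(ii) *Every pair $(x,x^*)\in\operatorname{Gr}(T^\nu)$ with $x\in R$ is related to all pairs of $\operatorname{Gr}(T^\nu)$. All maximal quasimonotone extensions of $T$ coincide with $T^\nu$ on $R$.*

(iii) *If the open set $U\subseteq\Omega$ and the vector $v$ satisfy (4.1), then*
$$\Phi(y)=\{y^*\in T^\nu(y):\langle y^*,v\rangle=1\},\qquad y\in U,$$
*is $s\times w^*$ upper semicontinuous. Its values are nonempty, convex, $w^*$-compact subsets of the unit ball, and $T^\nu=\mathbb R_+\Phi$ on $U$. In particular, $T^\nu$ is cone usc on $R$.*

*Proof.* (i) A point of $\Omega\setminus M$ is regular by Lemma 4.3, because $T\subseteq T^\nu$. Conversely, let $y\in R$, with $U\subseteq\Omega$ and $v$ as in (4.1). For small $t>0$ the point $x=y-tv$ lies in $U\subseteq R$. Any nonzero $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle>0$, so $y\notin M$.

(ii) The first assertion is contained in Lemma 4.3. If $S\supseteq T$ is maximal quasimonotone, then $S\subseteq T^\nu$. The first assertion now gives $T^\nu(x)\subseteq S^\nu(x)=S(x)$ for $x\in R$.

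(iii) By Lemma 4.2, $T^\nu$ satisfies (4.1). Thus $\Phi(y)$ is a nonempty convex subset of the unit ball, and it generates $T^\nu(y)$. The duality pairing is $s\times w^*$ continuous on bounded sets, so the inequalities defining $T^\nu$ show that $\operatorname{Gr}(\Phi)$ is $s\times w^*$ closed in $U\times X^*$. A map with closed graph and range in a compact set is upper semicontinuous and compact-valued.

Finally, let $x\in U$ and let $K$ be a $w^*$-open cone with $T^\nu(x)\subseteq K\cup\{0\}$. Then $\Phi(x)\subseteq K$. For $y$ near $x$ we get $\Phi(y)\subseteq K$, hence $T^\nu(y)\subseteq K\cup\{0\}$. □

We record a property of $\Phi$ that will be used repeatedly. Let $x\in U$, $w\in X$ and $c\in\mathbb R$, and let $t>0$ be such that $y=x+t(w-cv)\in U$. By (ii),
$$\langle x^*,w\rangle>c\ \text{ for some }x^*\in\Phi(x)\quad\Longrightarrow\quad\langle y^*,w\rangle\ge c\ \text{ for all }y^*\in\Phi(y). \tag{4.3}$$
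As a first consequence, maximality at a regular point amounts to continuity (compare [4, Props. 3.6 and 3.7]).

**Corollary 4.5.** *Let $T$ be quasimonotone and $x\in R$. Then $\mathbb R_+T(x)=T^\nu(x)$ if and only if $\mathbb R_+T(x)$ is convex and $w^*$-closed and $T$ is cone usc at $x$.*

*Proof.* Necessity follows from Theorem 4.4(iii) and $T\subseteq T^\nu$. For sufficiency, note that $A=\Phi(x)\cap\mathbb R_+T(x)$ is nonempty, convex and $w^*$-compact. If $x^*\in\Phi(x)\setminus A$, there are $w$ and $c$ with $\langle x^*,w\rangle>c>\max_A\langle\cdot,w\rangle$. By cone upper semicontinuity, $\langle y^*,w-cv\rangle<0$ for all $y$ near $x$ and all nonzero $y^*\in T(y)$. This contradicts (4.3). □

It remains to estimate the size of $\Sigma$. The tool is Baire's theorem. For quasiconvex functions, the role of category was brought out by Rabier [15].

**Lemma 4.6.** *Let $T$ be quasimonotone, $U\subseteq\Omega$ open and $h:X\to X$ continuous. If the set*
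$$\{z\in U:\langle z^*,h(z)\rangle>0\text{ for some }z^*\in T(z)\}$$
*is not meager, then $U$ contains a regular point.*

*Proof.* Let $A_n$ be the set of $z\in U$ such that $\langle z^*,h(z)\rangle\ge\frac2n\|z^*\|$ for some nonzero $z^*\in T(z)$. Some $A_n$ is dense in a nonempty open set $V\subseteq U$. Shrinking $V$, we may assume that $\|h(z)-h(z_0)\|\le1/n$ on $V$, for some $z_0\in V$. Lemma 4.2 now applies to $V$ and $v=nh(z_0)$. □

**Theorem 4.7.** *Let $T$ be quasimonotone, and assume that $X$ is separable or $T$ is pseudomonotone. Then $\Sigma=\Omega\cap C$ for a nowhere dense closed convex set $C$, possibly empty. If moreover $T$ is interiorly maximal, then it is cone usc on $\Omega\setminus C$.*

*Proof.* Let $U\subseteq\Omega$ be nonempty and open. We show that $U$ meets $R$.

If $\{q_k\}$ is dense in $X$, every $z\in U$ has some $z^*\in T(z)$ and some $k$ with $\langle z^*,q_k\rangle>0$. By Baire's theorem, Lemma 4.6 applies with $h\equiv q_k$ for a suitable $k$.

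If $T$ is pseudomonotone, fix $x\in U$ and $x^*\in T(x)\setminus\{0\}$. On the nonempty open set $\{z\in U:\langle x^*,z-x\rangle>0\}$ we have $\langle z^*,z-x\rangle>0$ for all $z^*\in T(z)$. So Lemma 4.6 applies with $h(z)=z-x$.

Thus $\Sigma=\Omega\cap M$ has empty interior. If $\Sigma=\emptyset$, take $C=\emptyset$. Otherwise take $C=M$. This set has empty interior, since a nonempty $\operatorname{int}M$ would be dense in $M$ and would meet $\Omega$. The last assertion follows from Corollary 4.5. □

The description of the singular set cannot be improved.

**Example 4.8.** Let $C\ne\emptyset$ be closed, convex and nowhere dense, and let $a^*\in X^*\setminus\{0\}$. Take a maximal chain $\mathcal C$ containing the sets $\overline B(C,r)$, $r>0$, and the nonempty sets $C_t=C\cap\{a^*\le t\}$, $t\in\mathbb R$. By Theorem 3.3, $T=N_{\mathcal C}$ is maximal quasimonotone. We have $a^*\in T(x)$ for $x\in C$, while each $x\notin C$ is a support point of $\overline B(C,\operatorname{dist}(x,C))$. Hence $\Omega=X$.

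We claim that $\Sigma=C$. Points outside $C$ are regular by (4.2). Suppose that (4.1) holds near some $x\in C$. As $C$ is nowhere dense, there is $z\in U\setminus C$ with $x-z=t(v+e)$, $t>0$ and $\|e\|<1$. A nonzero $z^*\in T(z)$ then satisfies $\langle z^*,x-z\rangle>0$, although $x\in C\subseteq\mathcal C(z)$. This proves the claim.

Now let $X$ be separable and infinite dimensional. Take $C=\overline{\operatorname{conv}}\{\pm q_k/k\}$, where $\{q_k\}$ is dense in the unit ball. This set is compact and symmetric, and its span is dense. The sets $C_t$ with $t<0$ miss $0$, and their union generates a dense subcone of $\{a^*\le0\}$. By Proposition 3.2, $T(0)=\mathbb R_+a^*$.

Suppose that $T$ is cone usc at $0$, and fix $v$ with $\langle a^*,v\rangle=1$. For each $w\in X$, the nonzero elements of $T(y)$ lie in the $w^*$-open cone
$$\{y^*:|\langle y^*,w\rangle|<(1+|\langle a^*,w\rangle|)\langle y^*,v\rangle\}$$
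when $y$ is near $0$. In particular they are positive at $v$. Since $0\in\Sigma$, there are $y_n\to0$ and $y_n^*\in T(y_n)$ with $\langle y_n^*,v\rangle=1$ and $\|y_n^*\|\to\infty$. But the displayed cones show that $\{y_n^*\}$ is pointwise bounded, contrary to the uniform boundedness principle.

Thus [4, Prop. 3.6] fails in every infinite dimensional separable Banach space.

## 5. Generic single-directionality and the role of separability

Let $x\in\operatorname{edom}(T)$. We say that $T$ is *single-directional* at $x$ if $T(x)$ is contained in a ray $\mathbb R_+u^*$. We say that $T$ has *norm continuous direction* at $x$ if there is a unit vector $u^*$ with the following property: for each $\varepsilon>0$,
$$\big\|\,y^*/\|y^*\|-u^*\big\|\le\varepsilon$$
for all $y$ in a neighborhood of $x$ and all nonzero $y^*\in T(y)$. The second property implies the first.

We recall two facts from [13, Ch. 2]. If $X$ is Asplund, every nonempty bounded subset of $X^*$ has nonempty $w^*$-open slices of arbitrarily small diameter. If $X$ is not Asplund, it has an equivalent norm that is nowhere Fréchet differentiable.

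An *usco* is an upper semicontinuous map with nonempty compact values. Every usco contains a minimal one. The space $X$ belongs to *Stegall's class* if every minimal usco from a Baire space into $(X^*,w^*)$ is single-valued on a residual set. This class contains the Asplund spaces and the spaces with an equivalent Gâteaux smooth norm, in particular the separable ones (see [8], [14]).

Theorem 4.4 and (4.3) make the classical arguments for monotone operators available.

**Theorem 5.1.** *Let $T$ be quasimonotone, and assume that $X$ is separable or $T$ is pseudomonotone.*

(i) *If $X$ belongs to Stegall's class, then $T^\nu$, and hence $T$, is single-directional on a residual subset of $\Omega$.*

(ii) *If $X$ is Asplund, then $T^\nu$, and hence $T$, has norm continuous direction on a residual subset of $\Omega$.*

*Proof.* By Theorem 4.7, $R$ is open and dense in $\Omega$. Below, $U$, $v$ and $\Phi$ are as in Theorem 4.4(iii).

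(i) A locally meager set is meager, so it suffices to work in $U$. Let $\Psi\subseteq\Phi$ be a minimal usco, and let $x$ be a point with $\Psi(x)=\{x_0^*\}$. If $x^*\in\Phi(x)$ and $x^*\ne x_0^*$, choose $w$ and $c$ with $\langle x^*,w\rangle>c>\langle x_0^*,w\rangle$. Then $\langle\cdot,w\rangle<c$ on $\Psi(y)$ for $y$ near $x$, contrary to (4.3). Hence $\Phi$ is single-valued wherever $\Psi$ is.

(ii) For $\varepsilon>0$, let $O_\varepsilon$ be the union of the open sets $V\subseteq\Omega$ such that the unit vectors of $T^\nu(V)$ form a set of diameter at most $\varepsilon$. The direction of $T^\nu$ is norm continuous on $\bigcap_nO_{1/n}$. It is therefore enough to show that $O_\varepsilon$ meets every nonempty $U$ as above.

Choose a nonempty slice $\{y^*\in\Phi(U):\langle y^*,w\rangle>c_0\}$ of diameter at most $\varepsilon/(2\|v\|)$. Take $x\in U$, $x^*\in\Phi(x)$ and $c$ with $\langle x^*,w\rangle>c>c_0$. By (4.3), some value $\Phi(y)$ is contained in the slice. By upper semicontinuity, so is $\Phi(V)$ for an open neighborhood $V\subseteq U$ of $y$. The elements of $\Phi(V)$ have norm at least $1/\|v\|$, so normalizing them multiplies distances by at most $2\|v\|$. Hence $V\subseteq O_\varepsilon$. □

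We now show that separability is essential. For cyclically quasimonotone operators the obstruction can be identified exactly.

**Theorem 5.2.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is the union of a chain of proper closed subspaces;*

(b) *there is a cyclically quasimonotone, maximal quasimonotone operator $T$ such that $T(x)$ contains a line through the origin for every $x\in X$;*

(c) *the singular set of some cyclically quasimonotone operator on $X$ has nonempty interior.*

*Proof.* (a)⇒(b). Extend the chain to a maximal chain $\mathcal C$ and apply Theorem 3.3 to $T=N_{\mathcal C}$. Each $x$ lies in a proper closed subspace $Y\in\mathcal C$, and $Y^\perp\subseteq T(x)$.

(b)⇒(c). Inequality (4.1) cannot hold for two opposite nonzero functionals, so $\Sigma=\Omega=X$.

(c)⇒(a). After a translation, $U=B(0,r)\subseteq\Sigma$. As in the proof of Theorem 3.3, $T\subseteq N_{\mathcal C}$ for a maximal chain $\mathcal C$. For $x\in U$ the set $\mathcal C(x)$ has a nonzero normal at $x$, so it does not contain $U$. Since $U$ has no regular point, (4.2) shows that $\mathcal C(x)$ is nowhere dense.

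By Lemma 4.6 with $h(z)=z$, the set
$$D=\{y\in U:\langle y^*,y\rangle\le0\ \ \forall y^*\in T(y)\}$$
is residual in $U$. For $x\in D$, let $Y_x$ be the common kernel of all $y^*\in T(y)$ with $y\in D$ and $\mathcal C(y)\supseteq\mathcal C(x)$. These subspaces are closed, proper and totally ordered by inclusion.

Given $w\in U$, choose $x\in D$ outside $\mathcal C(w)\cup\mathcal C(-w)$. Then $\pm w\in\mathcal C(x)$. For $y,y^*$ as above we obtain $\langle y^*,\pm w\rangle\le\langle y^*,y\rangle\le0$, so $w\in Y_x$. Thus the subspaces $Y_x$ cover $U$, and hence $X$. □

Let $\operatorname{dens}X$ denote the density character of $X$. Call a cardinal *exceptional* if it has countable cofinality and lies strictly between $\aleph_0$ and $2^{\aleph_0}$.

The next lemma uses arguments known from the study of compact spaces with small diagonal ([11]; see [9] for their use in Banach spaces). A topological space is *countably tight* if every point in the closure of a set is in the closure of a countable subset. By a theorem of Juhász and Szentmiklóssy [11], a compact Hausdorff space that is not countably tight contains a convergent net $\{p_\alpha\}_{\alpha<\omega_1}$ of distinct points.

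**Lemma 5.3.** *If $X$ is not separable and $\operatorname{dens}X$ is not exceptional, then $X$ is the union of a chain of proper closed subspaces.*

*Proof.* Suppose first that $\kappa=\operatorname{dens}X$ has uncountable cofinality, and let $\{x_\alpha\}_{\alpha<\kappa}$ be dense. The subspaces $\overline{\operatorname{span}}\{x_\beta:\beta<\alpha\}$, $\alpha<\kappa$, are proper. They cover $X$ because countable subsets of $\kappa$ are bounded.

Since $2^{\aleph_0}$ has uncountable cofinality, the only remaining case is $\kappa>2^{\aleph_0}$. It suffices to find a $w^*$-null net $\{x_\alpha^*\}_{\alpha<\omega_1}$ of nonzero functionals. Indeed, $\langle x_\alpha^*,x\rangle$ is then eventually zero for each $x$, so the subspaces $\bigcap_{\beta\ge\alpha}\ker x_\beta^*$ cover $X$.

If the dual unit ball is not countably tight in the $w^*$ topology, take the net given by [11] and subtract its limit, discarding a possible zero term.

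Suppose that it is countably tight. For each countable $A\subseteq X^*$, choose a set $Z(A)\subseteq X$ of cardinality at most $2^{\aleph_0}$ that has the same image as $X$ under $x\mapsto(\langle a^*,x\rangle)_{a^*\in A}$. A functional in the $w^*$-closure of $A$ vanishes on the common kernel of $A$. Hence it is zero as soon as it vanishes on $Z(A)$.

Using $\kappa>2^{\aleph_0}$, choose recursively unit functionals $x_\alpha^*$ vanishing on $\bigcup_{\beta\le\alpha}Z(A_\beta)$, where $A_\beta=\{x_\gamma^*:\gamma<\beta\}$. A cluster point of this net vanishes on every $Z(A_\beta)$. By countable tightness it lies in the closure of some $A_\beta$, so it is zero. By compactness, the net is $w^*$-null. □

We arrive at the announced characterizations.

**Corollary 5.4.** (i) *A Banach space is Asplund if and only if every pseudomonotone operator on it has norm continuous direction on a residual subset of $\Omega$.*

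*Assume now that $\operatorname{dens}X$ is not exceptional.*

(ii) *The following are equivalent: $X$ is separable; every quasimonotone operator on $X$ has a nowhere dense singular set; every quasimonotone operator on $X$ is single-directional on a residual subset of $\Omega$.*

(iii) *$X^*$ is separable if and only if every quasimonotone operator on $X$ has norm continuous direction on a residual subset of $\Omega$.*

*For arbitrary $X$, statements (ii) and (iii) hold if the conditions on operators are imposed on every closed subspace of $X$.*

*Proof.* Recall that $X^*$ is separable exactly when $X$ is separable and Asplund. The properties of the spaces then imply those of the operators by Theorems 4.7 and 5.1.

If $X$ is not Asplund, let $T$ be the subdifferential of a nowhere Fréchet differentiable equivalent norm, restricted to $X\setminus\{0\}$. It is monotone, hence pseudomonotone, and its values lie on the corresponding dual unit sphere. At a point of norm continuous direction it would be single-valued and norm continuous, and the norm would be Fréchet differentiable there. This completes (i).

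If $X$ is not separable, Lemma 5.3 and Theorem 5.2 give an operator with $\Sigma=\Omega=X$ that is nowhere single-directional. This completes (ii) and, together with (i), also (iii).

For the last assertion, note that separability of $X$ or of $X^*$ is inherited when passing to closed subspaces of $X$, while every nonseparable space has a closed subspace of density character $\aleph_1$. □

Generic cone upper semicontinuity of maximal operators is also lost in a nonseparable Hilbert space.

**Example 5.5.** In $X=\ell^2(\omega_1)$ let $X_\beta=\overline{\operatorname{span}}\{e_\gamma:\gamma<\beta\}$ for $\beta<\omega_1$. Let $\mathcal C$ be a maximal chain containing these subspaces. Then $T=N_{\mathcal C}$ is maximal quasimonotone and $\Omega=X$.

Suppose that the support of $x\neq0$ has no largest element, and let $\lambda$ be its supremum. Proposition 3.2 gives $T(x)=X_\lambda^\perp$. Take a strictly increasing sequence $\beta_n\uparrow\lambda$, and let $y_n$ be the projection of $x$ onto $X_{\beta_n}$. Then $y_n\to x$ and $e_{\beta_n}\in T(y_n)$. The set $\bigcup_n\mathbb R_+e_{\beta_n}$ is weakly closed, and its complement is an open cone containing $T(x)\setminus\{0\}$. Hence $T$ is not cone usc at $x$.

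Such points form a residual set. Indeed, every other nonzero point lies in some set $E_n$, formed by the vectors having a last nonzero coordinate, of modulus at least $1/n$. If $x\in X$, $\gamma$ lies above the support of $x$ and $0<\eta<1/(2n)$, then $B(x+\eta e_\gamma,\eta)$ misses $E_n$. So each $E_n$ is nowhere dense.

**Remark 5.6.** We do not know whether Corollary 5.4(ii) and (iii) hold for spaces of exceptional density character without passing to subspaces. By Theorem 5.2, for singular sets of cyclically quasimonotone operators this is precisely the question whether every such space is the union of a chain of proper closed subspaces.
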